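# The Maximal Volume Error Bound for Matrix Cross Approximation Is Asymptotically Sharp for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Hoog and Hegland, and by another proof Allen, Lai and Shen, showed that the rank $r$ cross approximation on a submatrix of maximal volume has Chebyshev error at most $(r+1)(\sum_{k\le r+1}\sigma_k^{-2})^{-1/2}$. We prove that, for large $r$, this bound cannot be improved by a constant factor for any choice of singular values. For all $\sigma_1\ge\dots\ge\sigma_{r+1}>0$ there is a real matrix with these singular values on which every rank $r$ cross has error at least $1-o(1)$ times the bound, uniformly in the spectrum as $r\to\infty$. The extension of the bound to dominant submatrices is also asymptotically sharp, as long as it does not exceed $\sqrt{r+1}\,\sigma_2$. The main step shows that every real $n\times n$ matrix is orthogonally equivalent to one whose largest entry in modulus is $1+o(1)$ times the root mean square of its entries. We also find the exact worst case for real matrices when $r=1$.

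## 1. Introduction

Cross approximation compresses a matrix by keeping a few of its rows and columns. Its error is usually estimated through the singular values, and recent estimates take their rate of decay into account. This paper determines, for large rank, how much further such estimates can go.

Let us fix the notation. For a real matrix $A$ and index sets $I,J$ of size $r$ with $A_{I,J}$ nonsingular, the cross approximation is
$$A_r=A_{:,J}A_{I,J}^{-1}A_{I,:}.$$
The volume of $A_{I,J}$ is $|\det A_{I,J}|$, and $\|A\|_C=\max_{i,j}|A_{ij}|$ is the Chebyshev norm. Goreinov and Tyrtyshnikov [5] proved that $\|A-A_r\|_C\le(r+1)\sigma_{r+1}$ when the volume is maximal. To state the refined estimate, put
$$\mathcal B=(r+1)\Big(\sum_{k=1}^{r+1}\sigma_k^{-2}\Big)^{-1/2}.$$

**Theorem 1 (cf. [4] and [2, Theorems 3 and 4]).** *Let $A$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ with $\sigma_{r+1}>0$. If $A_{I,J}$ has maximal volume, then $\|A-A_r\|_C\le\mathcal B$. If $A_{I,J}$ is dominant and has $\nu$ times the maximal volume, then $\|A-A_r\|_C\le\mathcal B/\nu$.*

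Here we call $A_{I,J}$ *dominant* if no exchange of a single row, or of a single column, increases its volume.

Allen, Lai and Shen [2] list a better error bound among their directions for future research. Sharpness is known for special spectra. Ullrich [12, Theorem 3] inverts a particular $\pm1$ matrix to show that the factor $r+1$ of [5] cannot be reduced below $r-1$. His argument shows that the inverse of any nonsingular $\pm1$ matrix of order $r+1$ attains $\mathcal B$. For each $r$ this gives only finitely many spectra up to scaling.

When all singular values are equal, asymptotic sharpness follows from the existence of $n\times n$ orthogonal matrices with entries at most $(1+o(1))/\sqrt n$ in modulus. Their existence was a problem of Jaming and Matolcsi [7], solved by Alexeev, Jasper and Mixon [1].

We prove asymptotic sharpness, with constant one, for all spectra at once. Section 2 states the results, and Sections 3 and 4 prove them.

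## 2. Sharpness of the error bounds

Our main result applies to every choice of $I$ and $J$, so it covers any pivoting algorithm.

**Theorem 2.** *For every $\varepsilon>0$ there is $r_0$ with the following property. If $r\ge r_0$ and $\sigma_1\ge\dots\ge\sigma_{r+1}>0$, then some real matrix $A$ of order $r+1$ has these singular values and satisfies*
$$\|A-A_r\|_C\ge(1-\varepsilon)\mathcal B$$
*for every nonsingular $r\times r$ submatrix $A_{I,J}$.*

The factor $1/\nu$ in Theorem 1 is needed as well.

**Theorem 3.** *For every $\varepsilon>0$ there is $r_0$ with the following property. Let $r\ge r_0$, $\sigma_1\ge\dots\ge\sigma_{r+1}>0$ and $\nu\in(0,1]$, and suppose that $\mathcal B/\nu\le\sqrt{r+1}\,\sigma_2$. Then some real matrix $A$ with $r+1$ columns and these singular values has a dominant submatrix $A_{I,J}$ of exactly $\nu$ times the maximal volume, for which*
$$\|A-A_r\|_C\ge(1-\varepsilon)\mathcal B/\nu .$$

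Some restriction on $\nu$ is necessary. For a dominant submatrix, each row of $A-A_r$ is a combination of at most $r+1$ rows of $A$ with coefficients in $[-1,1]$. The error therefore never exceeds $\sqrt{r+1}\,\sigma_1$.

Both theorems come from a statement about flat matrices. Every $n\times n$ matrix satisfies $\|X\|_C\ge\|X\|_F/n$. We show that this is nearly an equality somewhere on every orbit $\{UXV: U,V\text{ orthogonal}\}$.

**Theorem 4.** *For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and $s_1\ge\dots\ge s_n\ge0$, some real $n\times n$ matrix $X$ has these singular values and*
$$\|X\|_C\le(1+\varepsilon)\|s\|_2/n .$$
*Moreover, $X$ can be taken in the form*
$$X=\begin{bmatrix}X'&s_ny\\ s_{n-1}y^\top&0\end{bmatrix},\qquad X'y=X'^\top y=0,\quad\|y\|_2=1,\quad\|y\|_\infty\le\frac{1+\varepsilon}{\sqrt n}.\tag{1}$$

For equal singular values, the first assertion is the theorem of [1], without its rate of convergence.

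At a fixed rank, some improvement of Theorem 1 is possible.

**Theorem 5.** *Let $A$ be real and let $A_{I,J}$ have maximal volume.*

*(a) If $r=1$, then*
$$\|A-A_1\|_C\le\tfrac12\Big(\sqrt{\sigma_1^2+6\sigma_1\sigma_2+\sigma_2^2}-\sigma_1+\sigma_2\Big).$$
*For all $\sigma_1\ge\sigma_2>0$, some $2\times2$ matrix gives equality.*

*(b) There is $c>0$ such that, for every large $r$, some spectrum $\sigma_1\ge\dots\ge\sigma_{r+1}>0$ forces $\|A-A_r\|_C\le(1-c/\sqrt r)\mathcal B$ for all $A$ of order $r+1$ with that spectrum.*

In the example $r=1$, $\sigma_2=\sigma_1/2$ of [2], we have $\mathcal B\approx1.789\,\sigma_2$. Part (a) gives the optimal value, about $1.562\,\sigma_2$.

## 3. Proof of Theorem 4

The difficult case is when a few large singular values and many small ones each carry a fixed share of $\|s\|_2^2$. The large ones produce entries of some modulus $\beta$. The remaining part must push almost every entry to $\pm1$ while having a prescribed spectrum of nearly full rank. We build that part from biased blocks, which we call tiles.

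We write $[N]=\{1,\dots,N\}$, and $\mathbf I$, $\mathbf J$, $\mathbf 1$ for the identity matrix, the all-ones matrix and the all-ones vector. The Hartley matrix
$$F_N=N^{-1/2}\big(\cos\tfrac{2\pi xy}N+\sin\tfrac{2\pi xy}N\big)_{0\le x,y<N}$$
is orthogonal. Its first row and column are constant, and $\|F_N\|_C\le\sqrt{2/N}$.

### 3.1 A crude estimate

**Lemma 1.** *Let $\Omega_1,\dots,\Omega_a$ be disjoint nonempty subsets of $[N]$. The vectors $w_i=\mathbf 1_{\Omega_i}/\sqrt{|\Omega_i|}$ extend to an orthonormal basis $w_1,\dots,w_N$ with $\sum_{i>a}|w_i(x)|\le5$ for all $x$.*

*Proof.* We use a Haar basis. Take coordinate vectors at the points outside $\bigcup\Omega_i$. Split each $\Omega_i$ into two parts whose sizes differ by at most one, and repeat down to singletons. For each set that is split, take a unit vector supported on it, constant on both parts, with sum zero. If the set has size $u$, its entries are at most $\sqrt{2/u}$ in modulus. The split sets containing $x$ have sizes at least $2,3,5,\dots,2^l+1,\dots$, and $\sqrt2\sum_{l\ge0}2^{-l/2}<5$. $\square$

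**Lemma 2.** *For any $z_1,\dots,z_N\ge0$, some real $N\times N$ matrix $Z$ has these singular values and $\|Z\|_C\le10\|z\|_2/N$.*

*Proof.* Assume that $\|z\|_2^2=N$ and that the $z_i$ are nonincreasing. For the $z_i\ge1$, choose disjoint sets $\Omega_i$ of size $\lfloor z_i^2\rfloor$ and apply Lemma 1. Put $Z=\sum z_iw_if_i^\top$, where the $f_i$ are the columns of $F_N$. Then $\|Z\|_C\le(\sqrt2+5)\sqrt{2/N}\le10/\sqrt N$. $\square$

### 3.2 Tiles

Fix $\beta=j/2^m\in(0,1)$ with $j$ odd, and put $\gamma=1-\beta^2$. The next lemma uses rounding by binary digits, a standard device in discrepancy theory [3].

**Lemma 3.** *There is a $\pm1$-valued function of finitely many variables $x_v\in\{\pm1\}$ of the form*
$$f(x)=\beta+2^{-m}\sum_{\xi\in S}\pm\prod_{v\in\xi}x_v,$$
*where $S$ is a family of distinct nonempty sets and $|S|=4^m-j^2$.*

*Proof.* Attach a variable to each node of a complete binary tree with levels $0,\dots,m$. A point $x$ determines a path $v_0,\dots,v_m$ from the root, where $x_{v_i}$ selects the next node. Put $\lambda_0=1+\beta$ and $\lambda_{i+1}=\lambda_i+c(v_i)x_{v_i}$. Here $c(v_i)=2^{i-m}$ if $\lambda_i$ is an odd multiple of $2^{i-m}$, and $c(v_i)=0$ otherwise. Note that $\lambda_i$ is determined by $v_i$.

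By induction, $\lambda_i\in[0,2]\cap2^{i-m}\mathbb Z$. Hence $f=\lambda_{m+1}-1$ takes the values $\pm1$, and
$$f=\beta+\sum_vc(v)\,x_v\prod_{w\text{ a proper ancestor of }v}\frac{1\pm x_w}2 .$$
A node $v$ on level $i$ with $c(v)\ne0$ contributes $2^i$ monomials with coefficients $\pm2^{-m}$. Each has $x_v$ as its deepest variable, so no monomial occurs twice. Parseval's identity gives $|S|$. $\square$

**Definition 1.** Given $Q$, let $\Pi=\mathbf I_Q-\mathbf J_Q/Q$. A *tile of side $h$ and height $t>0$* is a real matrix $E$ of order $hQ$ with
$$EE^\top=E^\top E=t^2\,\mathbf I_h\otimes\Pi,\qquad\|\beta\mathbf J+E\|_C\le1 .$$

To construct tiles we borrow three techniques from design theory: Wilson's cyclotomic method [13], McFarland's arrangement of orthogonal blocks [9], and substitution into generalized conference matrices, as in Ionin [6].

We also use Weil's bound [8, Theorem 5.41]. Let $\psi$ be a multiplicative character of $\mathbb F_Q$ of order $k>1$, with $\psi(0)=0$. If a polynomial $g$ has at most $k$ distinct roots in its splitting field and is not a constant times a $k$th power, then $|\sum_{\tau\in\mathbb F_Q}\psi(g(\tau))|\le(k-1)\sqrt Q$.

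**Lemma 4.** *There are a power of two $Q\ge4$ and an integer $h_*$, depending only on $\beta$, with the following property. For any primes $p_1,\dots,p_l\equiv1\pmod Q$, not necessarily distinct, there is a tile with*
$$h=h_*\prod_i(p_i+1),\qquad t^2=\frac{\gamma Q^2}{Q-1}\,h\prod_i\frac{p_i}{p_i+1}.$$

*Proof.* Take $f$ and $S$ from Lemma 3. Since $k=|S|\ge3$ is odd, there are arbitrarily large powers of two $Q\equiv1\pmod k$. Let $\psi$ have order $k$, and list the $k$th roots of unity as $\omega_\xi$, $\xi\in S$. For a vector $z$ over $\mathbb F_Q$, write $\xi(z)=\sum_{v\in\xi}z_v$. We claim that for large $Q$ there is $z$ with
$$\psi(\xi(z))=\omega_\xi\qquad\text{for all }\xi\in S.\tag2$$

The linear forms $\xi$ are nonzero and pairwise nonproportional. For large $Q$ we can therefore choose $z^0,z^1$ so that all $\xi(z^1)$, and all $\xi(z^0)\xi'(z^1)-\xi'(z^0)\xi(z^1)$ with $\xi\ne\xi'$, are nonzero. The polynomials $\tau\mapsto\xi(z^0+\tau z^1)$ then have degree one and distinct roots. Expanding the product and applying Weil's bound gives
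$$\sum_{\tau\in\mathbb F_Q}\prod_{\xi\in S}\Big(1+\sum_{i=1}^{k-1}\big(\bar\omega_\xi\,\psi(\xi(z^0+\tau z^1))\big)^i\Big)=Q+O_k(\sqrt Q).$$
The $k$ roots contribute $O_k(1)$. Any other $\tau$ contributes zero unless $z=z^0+\tau z^1$ satisfies (2). This proves the claim.

Let $\Theta=\ker\psi$ and $h_*=|\Theta|=(Q-1)/k$. By (2), the products $\theta\xi(z)$ with $\theta\in\Theta$ and $\xi\in S$ run through $\mathbb F_Q^*$ exactly once. Regard the additive characters $\phi_a(x)=(-1)^{\operatorname{Tr}(ax)}$ as vectors in $\mathbb R^Q$. With the signs of Lemma 3, set
$$E_\theta=2^{-m}\sum_{\xi\in S}\pm\,\phi_{\theta\xi(z)}\phi_{\theta\xi(z)}^\top .$$
The $(x,x')$ entry of $\beta\mathbf J+E_\theta$ is the value of $f$ at $(\phi_{\theta z_v}(x+x'))_v$, so it is $\pm1$. Orthogonality of characters gives $E_\theta E_{\theta'}=0$ for $\theta\ne\theta'$, and $\sum_\theta E_\theta^2=4^{-m}Q^2\Pi$.

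Hence the symmetric block matrix with $(\theta,\theta')$ block $E_{\theta\cdot\theta'}$ is a tile of side $h_*$. Its height satisfies $t^2=4^{-m}Q^2=\gamma Q^2h_*/(Q-1)$. This is the case $l=0$.

It remains to pass from a tile $E$ of side $h$ and height $t$ to one of side $h(p+1)$ and height $t\sqrt p$, for a prime $p\equiv1\pmod Q$. Let $\rho$ be a homomorphism from $\mathbb F_p^*$ onto the group of matrices $\mathbf I_h\otimes R$, where $R$ runs over the cyclic shifts of $\mathbb R^Q$. Put $\rho(0)=0$. Choose pairwise nonproportional nonzero vectors $x_0,\dots,x_p\in\mathbb F_p^2$, and let
$$\widetilde E=\big(E\,\rho(\det(x_a,x_b))\big)_{0\le a,b\le p}.$$
Each block is zero or a column permutation of $E$, so $\|\beta\mathbf J+\widetilde E\|_C\le1$.

For $a\ne a'$, the ratio $\det(x_a,x_b)/\det(x_{a'},x_b)$ runs through $\mathbb F_p^*$ as $b$ runs over the other indices. The sum of $\rho$ over $\mathbb F_p^*$ is a multiple of $\mathbf I_h\otimes\mathbf J_Q$, which $E$ annihilates. Thus $\widetilde E\widetilde E^\top=pt^2\,\mathbf I\otimes\Pi$. Since also $\widetilde E=\widetilde E(\mathbf I\otimes\Pi)$, comparing ranks gives $\widetilde E^\top\widetilde E=pt^2\,\mathbf I\otimes\Pi$. $\square$

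We next adjust the singular values of a tile. Call a list of $h(Q-1)$ nonnegative numbers *admissible for $(h,t,\delta)$* if it can be divided into $h$ groups of size $Q-1$ as follows. For some $a\ge0$ and positive integers with $u_1+\dots+u_a\le h$:

- for $i\le a$, the numbers in group $i$ lie between $(1-\delta)t\sqrt{u_i}$ and $(1+\delta)t\sqrt{u_i}$;
- all other numbers are at most $\delta t$.

**Lemma 5.** *Suppose that a tile of side $h$ and height $t$ exists. For every list admissible for $(h,t,\delta)$ there is a matrix $E'=(\mathbf I_h\otimes\Pi)E'(\mathbf I_h\otimes\Pi)$ whose singular values on $\mathbb R^h\otimes\mathbf 1^\perp$ form this list, and*
$$\|\beta\mathbf J+E'\|_C\le1+12\delta\sqrt Q.$$

*Proof.* Let $E$ be the tile, with block rows $E_1,\dots,E_h$. Apply Lemma 1 to disjoint sets $\Omega_i\subset[h]$ of sizes $u_i$. Let $D_i$ be a symmetric matrix of order $Q$ with $D_i\mathbf 1=0$, whose eigenvalues on $\mathbf 1^\perp$ are the numbers of group $i$ divided by $t$. Put
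$$E'=\Big(\sum_iw_ie_i^\top\otimes D_i\Big)E.$$
As $E/t$ acts orthogonally on $\mathbb R^h\otimes\mathbf 1^\perp$, the singular values are the required ones.

Block row $x$ of $E'$ is $\sum_iw_i(x)D_iE_i$, and the columns of each $E_i$ have length at most $2\sqrt Q$. We have $\|w_i(x)D_i-\Pi\|_2\le\delta$ for $x\in\Omega_i$, and $\sum_{i>a}|w_i(x)|\,\|D_i\|_2\le5\delta$ for all $x$. So block row $x$ is entrywise within $12\delta\sqrt Q$ of $E_i$ if $x\in\Omega_i$, and of zero if $x$ lies in no $\Omega_i$. $\square$

### 3.3 Assembling the matrix

*Proof of Theorem 4.* Suppose that the theorem fails for some $\varepsilon_0$, along a sequence of nonzero vectors $s=s^{(n)}$ with $n\to\infty$. Fix $0<\varepsilon<1/10$ and normalize so that $\|s\|_2^2=(1-\varepsilon)n^2$. Passing to a subsequence, assume that $s_i/n\to a_i$ for each $i$.

For large $n$ we shall construct $X$ of the form (1), with singular values $s$ and $\|X\|_C\le1+17\varepsilon$. This is a contradiction when $\varepsilon$ is small in terms of $\varepsilon_0$.

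**Step 1: parameters.** Choose $k_1\ge0$ with $a_1,\dots,a_{k_1}>0$ and $\sum_{i>k_1}a_i^2<\varepsilon^2$. Put $\alpha=(\sum_{i\le k_1}a_i^2)^{1/2}$. Choose $\beta$ as in Section 3.2 with $|\beta-\alpha|\le\varepsilon/4$, and take the corresponding $\gamma,Q,h_*$. Then
$$\lim_{n\to\infty}n^{-2}\sum_{i>k_1}s_i^2=1-\varepsilon-\alpha^2\le(1-\varepsilon/2)\gamma .\tag3$$

Let $\eta=\varepsilon\gamma/(100\sqrt Q)$, and let $d$ be the least integer with $\eta^2(1+\eta)^d\ge\eta^{-2}$. Define
$$\mu_0=\eta,\qquad\mu_i=\eta^2(1+\eta)^i\quad(1\le i\le d),\qquad\mu_{d+1}=1/\eta .$$

Choose a power of two $M\ge(d+2)/\eta$ and a Hadamard matrix $H$ of order $M$. If $k_1>0$, take $M$ so large that $[M]$ has a partition into nonempty sets $\Omega_1,\dots,\Omega_{k_1}$ with
$$\big|a_i\sqrt{M/|\Omega_i|}-\alpha\big|\le\varepsilon/4 .\tag4$$
Let $T$ be the sign matrix of order $M$ whose rows indexed by $\Omega_i$ all equal row $i$ of $H$. If $k_1=0$, let $T=\mathbf J$.

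These quantities are now fixed. We next take $L=Q^e$ large, and then $n$ large in terms of $L$. Below, $o(1)$ denotes a quantity that becomes arbitrarily small in this way. Put $K=(L-1)/(Q-1)$.

By the prime number theorem for arithmetic progressions, the ratio of consecutive primes congruent to $1$ modulo $Q$ tends to one. So we can choose such primes $q_0,\dots,q_{d+1}$, independent of $n$, with
$$g_i:=q_i+1=(1+o(1))\frac{\gamma K}{M\mu_i^2}.$$
For large $n$ we can then choose one more such prime $p$ so that
$$N_0=(p+1)\prod_ig_i,\qquad N=Mh_*N_0,\qquad b=n-LN$$
satisfy $N_0/2\le b\le N_0$. In particular, $n=(1+o(1))LN$.

Lemma 4 provides a tile of side $h_i=N/(Mg_i)$. Let $t_i$ be $L/Q$ times its height, and put $D=N(Q-1)$. Then
$$t_i^2=(1+o(1))\mu_i^2n,\qquad\frac1{Mg_i}=(1+o(1))\frac{Dt_i^2}{\gamma n^2},\qquad n=KD+N+b.\tag5$$

**Step 2: sorting the singular values.** Set aside the *leading* values $s_1,\dots,s_{k_1}$ and the $2b$ smallest values, which we call *border* values. Any other value $v$ has

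- type $0$ if $v\le\eta^2\sqrt n$;
- type $i$, for $1\le i\le d$, if $\mu_i\sqrt n/(1+\eta)<v\le\mu_i\sqrt n$;
- type $d+1$ if $v>\mu_d\sqrt n$.

Let $W_i$ be the sum of the squares of the values of type $i$. A *packet of type $i$* consists of $Mg_i$ lists, each admissible for $(h_i,t_i,3\eta)$. It contains $D$ values. We shall put almost all values into packets, starting with type $d+1$.

Choose $\zeta>0$, independent of $n$, so that $Q\zeta^2/\eta\le\varepsilon^2$ and $\zeta^2n+1\le\eta h_{d+1}$ for large $n$. Within each interval $(\zeta n(1+\eta)^{-l-1},\zeta n(1+\eta)^{-l}]$, $l\ge0$, form as many groups of $Q-1$ values of type $d+1$ as possible. Call the ungrouped values of this type *exceptional*.

There are $O(\log n)$ exceptional values. Those above $\zeta n$ have indices in $(k_1,\zeta^{-2}]$, so their squares sum to at most $\varepsilon^2n^2$ for large $n$. The squares of the others sum to at most $Q\zeta^2n^2/\eta$. The total is at most $2\varepsilon^2n^2$.

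Give a group with largest member $v$ the weight $u=\lceil v^2/t_{d+1}^2\rceil\le\eta h_{d+1}$. Since $v^2/t_{d+1}^2\ge(1-o(1))\eta^{-2}$, all its members lie between $(1-2\eta)t_{d+1}\sqrt u$ and $t_{d+1}\sqrt u$.

Put the groups, one after another, into bins of total weight at most $h_{d+1}$. Every bin except the last has weight at least $(1-\eta)h_{d+1}$. Collect the bins into $K_{d+1}$ sets of $Mg_{d+1}$ bins, completing the last set with empty bins. For $i=d+1$ we obtain
$$W_i\ge(1-5\eta)(K_i-1)Dt_i^2 .\tag6$$
Hence $K_{d+1}D\le2\eta^2n$. At least $3n/4$ of all values are at most $2\sqrt n\le3\eta t_{d+1}$, and only $o(1)\,n$ values are border values. We use such small nonborder values to complete every bin to an admissible list. This gives $K_{d+1}$ packets.

For $i\le d$, any $D$ values of type $i$ form a packet: take all weights equal to one if $i\ge1$, and $a=0$ if $i=0$. Form as many packets as possible from the unused values. If the total number of packets exceeds $K-1$, dissolve packets of types at most $d$ until it equals $K-1$.

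Let $K_i$ be the number of packets of type $i$, and let $K'=\sum_iK_i$. Then (6) also holds for $1\le i\le d$. If nothing was dissolved, then $n-K'D\le(d+1)D+2b+O(\log n)$. By (5), in either case
$$1\le K-K'\le d+2 .\tag7$$
The values outside the packets that are not leading, border or exceptional are called *fillers*. Each is at most $\mu_d\sqrt n$.

Using (3), (5), (6) and $K_0\le K$, we find
$$\sum_{i=0}^{d+1}\frac{K_i}{Mg_i}\le\frac{\eta^2}\gamma+\frac{1-\varepsilon/2}{1-5\eta}+o(1)\le1-\eta .$$
Since $d+2\le\eta M$, it follows that
$$\sum_{i=0}^{d+1}\lceil K_i/g_i\rceil\le M.\tag8$$

**Step 3: placing the packets.** Write $\mathbb R^n=(\mathbb R^N\otimes\mathbb R^L)\oplus\mathbb R^b$, and view $\mathbb R^L$ as the real functions on $\mathbb F_Q^e$. Fix $K$ pairwise nonproportional nonzero linear forms $\ell$ on $\mathbb F_Q^e$. Define $\iota_\ell:\mathbb R^Q\to\mathbb R^L$ by $\iota_\ell\phi=\phi\circ\ell$, so that $\iota_\ell^\top\iota_\ell=(L/Q)\mathbf I$.

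The space $V_\ell=\iota_\ell(\mathbf 1^\perp)$ is spanned by the characters $\phi_a\circ\ell$ with $a\ne0$. Each nontrivial additive character of $\mathbb F_Q^e$ occurs for exactly one $\ell$, so the spaces $V_\ell$ are mutually orthogonal.

Divide $[N]\times[N]$ into an $M\times M$ array of equal cells. By (8), we can reserve $\lceil K_i/g_i\rceil$ of its cyclic diagonals for type $i$. Divide each cell reserved for type $i$ into a $g_i\times g_i$ array of squares of side $h_i$.

A reserved diagonal of cells, together with one of the $g_i$ cyclic diagonals inside its cells, determines a family of $Mg_i$ squares. Their row sets partition $[N]$, and so do their column sets. Different families are disjoint. Give each packet its own family and its own form $\ell$, and give each of its lists one square of that family.

Apply Lemma 5 to each list multiplied by $Q/L$. On the corresponding square place
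$$(\mathbf I\otimes\iota_\ell)E'(\mathbf I\otimes\iota_\ell)^\top,$$
multiplied by the entry of $T$ at that cell. The displayed matrix has the same set of entries as $E'$, and its singular values are $L/Q$ times as large.

Let $Y$ be the resulting matrix of order $NL$, with zeros outside the squares used. It is the direct sum of operators on the $K'$ spaces $\mathbb R^N\otimes V_\ell$ in use, and zero on their orthogonal complement. The singular values of each such operator are the values in its packet. With $\widehat T=T\otimes\mathbf J_{NL/M}$, disjointness of the squares gives
$$\|\beta\widehat T+Y\|_C\le1+36\eta\sqrt Q\le1+\varepsilon .\tag9$$

**Step 4: the leading and exceptional values.** The orthogonal complement of the spaces $V_\ell$ in use has an orthonormal basis $\chi_0,\dots,\chi_c$ with entries $\pm L^{-1/2}$, where $\chi_0$ is constant. By (7), $3\le c\le(d+2)Q$. Exactly $(c+1)N+b$ values remain to be placed.

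For $i\ne2,3$ we add to $Y$ a matrix $Z_i\otimes\chi_i\chi_i^\top$, where $Z_i$ has order $N$. Its Chebyshev norm is $\|Z_i\|_C/L$.

For $Z_0$, let $z_1,\dots,z_N$ be the leading values followed by fillers. Take $w_i$ from Lemma 1 for the sets $\Omega_i\times[N/M]$. Let the $f_i^\top$ be the rows of $M^{-1/2}H\otimes F_{N/M}$, ordered so that $f_i^\top=N^{-1/2}H_{i,:}\otimes\mathbf 1^\top$ for $i\le k_1$. Put $Z_0=\sum z_iw_if_i^\top$.

In the rows belonging to $\Omega_i$, the leading terms contribute $\frac{s_i}{LN}\sqrt{M/|\Omega_i|}$ times the entries of $\widehat T$. The fillers contribute at most $5\mu_d\sqrt{2n/N}/L=o(1)$. By (4), or by $\beta\le\varepsilon/4$ if $k_1=0$,
$$\|Z_0\otimes\chi_0\chi_0^\top-\beta\widehat T\|_C\le\varepsilon/2+o(1).\tag{10}$$

For $Z_1$, apply Lemma 2 to the exceptional values completed by fillers. For $i\ge4$, apply it to fillers alone. Then
$$\frac{\|Z_1\|_C}L\le\frac{10\sqrt{2\varepsilon^2n^2+\mu_d^2nN}}{NL}\le15\varepsilon+o(1),\qquad\sum_{i\ge4}\frac{\|Z_i\|_C}L=o(1).\tag{11}$$

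**Step 5: the border.** There remain $2b$ border values, $2N-b$ fillers, and the space $(\mathbb R^N\otimes\operatorname{span}\{\chi_2,\chi_3\})\oplus\mathbb R^b$.

For each prime $q\equiv1\pmod4$, Paley's conference matrix [11] gives an orthogonal matrix of order $q+1$ with entries $0,\pm q^{-1/2}$. Let $U$ be the Kronecker product of these matrices for $p,q_0,\dots,q_{d+1}$ with $F_{Mh_*}$. It is orthogonal of order $N$, and $\|U\|_C\le2/\sqrt N$. Moreover, $N_0\ge b$ of its columns have entries at most $(1+o(1))/\sqrt N$ in modulus. Put these columns first.

Let $y_i=U_{:,i}\otimes\chi_2$ and $x_i=e_i\otimes\chi_3$ for $i\le N$. For $i\le b$, let $x_i'=\sum_{l\le b}(F_b)_{li}x_l$, with $F_b$ indexed by $[b]$, and let $e_i'$ be the coordinate vectors of $\mathbb R^b$. Use the following pairs of left and right singular vectors.

- The border values get $(y_i,e_i')$ and $(e_i',y_i)$ for $i\le b$. In particular, $s_n$ gets $(y_b,e_b')$ and $s_{n-1}$ gets $(e_b',y_b)$.
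- The fillers get $(x_i,x_i')$ for $i\le b$, and $(y_i,x_i)$ and $(x_i,y_i)$ for $b<i\le N$.

The left vectors form an orthonormal basis of the remaining space, and so do the right vectors. The fillers change any entry by at most
$$\frac{\mu_d\sqrt n}{L}\Big(\sqrt{2/b}+\frac4{\sqrt N}\Big)=o(1),$$
because $b\ge N/(2Mh_*)$. The border values are at most $\|s\|_2/\sqrt{n-2b}\le\sqrt n$. Their terms are the only ones in the last $b$ rows and columns, and they give entries of modulus at most $1+o(1)$.

The sum $X$ of all these pieces has singular values exactly $s$. It has the form (1), with $y$ given by $y_b$. By (9)–(11), $\|X\|_C\le1+17\varepsilon$. $\square$

## 4. Proof of Theorems 2, 3 and 5

Let $n=r+1$, let $A$ be invertible of order $n$, and put $X=A^{-1}$. If $I$ omits row $i$ and $J$ omits column $j$, then Cramer's rule and the Schur determinant identity give, as in [2, 12],
$$|\det A_{I,J}|=|\det A|\,|X_{ji}|,\qquad\|A-A_r\|_C=1/|X_{ji}|.\tag{12}$$
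The singular values of $X$ are $s_k=1/\sigma_{n+1-k}$, and $\mathcal B=n/\|s\|_2$.

*Proof of Theorem 2.* Take $X$ from Theorem 4 for these $s_k$, and put $A=X^{-1}$. By (12), every cross has error at least $1/\|X\|_C\ge\mathcal B/(1+\varepsilon)$. $\square$

**Remark 1.** Knowing further singular values $\sigma_{r+2},\dots,\sigma_q$ does not improve the bound for maximal volume, if the size of the matrix is unrestricted. Form the direct sum of the above $A$ with $\operatorname{diag}(\sigma_{r+2},\dots,\sigma_q)\otimes\mathbf J_l/l$. For large $l$, all submatrices of maximal volume lie in $A$, so their error is still at least $(1-\varepsilon)\mathcal B$.

*Proof of Theorem 3.* Normalize so that $\mathcal B=1$. Then $\|s\|_2=n$, and the hypothesis says that $s_{n-1}\le\nu\sqrt n$. Take $X$ as in (1), put $\rho=(1+\varepsilon)^2$ and $\lambda=(1+\varepsilon)\nu\sqrt n$, and define
$$\widetilde X=\begin{bmatrix}\rho X'/\|X'\|_C&\lambda y\\ \lambda y^\top&\nu\rho\end{bmatrix}.$$
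Then $\|\widetilde X\|_C=\rho$, and the corner entry $\nu\rho$ has the largest modulus in its row and column. By (12), the leading $r\times r$ submatrix of $A_0=\widetilde X^{-1}$ is dominant, has $\nu$ times the maximal volume, and gives error $1/(\nu\rho)\ge(1-2\varepsilon)/\nu$.

It remains to correct the spectrum. The singular values $s_1,\dots,s_{n-2}$ have been multiplied by a factor of at least one. The other two are at least $\lambda-\nu\rho\ge\nu\sqrt n\ge s_{n-1}$ for large $n$. Hence $\sigma_k(A_0)\le\sigma_k$ for all $k$.

Choose $G$ so that $A_0^\top A_0+G^\top G$ has eigenvalues $\sigma_k^2$, and append $l$ copies of $G/\sqrt l$ to $A_0$ as new rows. The resulting matrix has the prescribed singular values. The minors involving new rows tend to zero uniformly as $l\to\infty$. So for large $l$, dominance and the maximal volume are unchanged, and the error does not decrease. Finally, replace $\varepsilon$ by $\varepsilon/2$. $\square$

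*Proof of Theorem 5.* (a) Let the error be $e>0$. It is attained in a $2\times2$ submatrix $G$ containing the pivot. If $G$ has singular values $\tau_1\ge\tau_2$ and $c=\|G\|_C$, then $e=\tau_1\tau_2/c$. Change the sign of a row, if necessary, so that $\det G>0$, and write
$$G=\begin{bmatrix}a+x&b+y\\y-b&a-x\end{bmatrix}.$$
Then $\tau_1\tau_2=a^2+b^2-x^2-y^2$ and $\tau_1-\tau_2=2\sqrt{x^2+y^2}$. Since $|a|\le c-|x|$ and $|b|\le c-|y|$,
$$\tau_1\tau_2\le2c^2-2c(|x|+|y|)\le2c^2-c(\tau_1-\tau_2).$$
Equivalently, $e^2\le\tau_1(2\tau_2-e)+\tau_2e$. We have $e\le2\tau_2$ by Theorem 1 and $\tau_k\le\sigma_k$ by interlacing, so the inequality remains true with $\sigma_k$ in place of $\tau_k$. Solving for $e$ gives the bound.

Equality holds for $A=G$ with $y=0$, $x=(\sigma_1-\sigma_2)/2$, $a=c-x$ and $b=c$, where $c>x$ solves $2c^2-2cx=\sigma_1\sigma_2$.

(b) Prescribe for $X=A^{-1}$ the singular values $s,t,\dots,t$, where $t^2=\kappa\sqrt n$ and $s^2=n^2-(n-1)t^2$, with $\kappa>0$ a small constant. Then $\mathcal B=1$. By (12), it suffices to prove that $\rho:=\|X\|_C>1+t^2/n$ for large $n$. Suppose instead that $1\le\rho\le1+t^2/n$. All implied constants below are absolute.

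By the singular value decomposition, $X=(s-t)uv^\top+tU$ with unit vectors $u,v$ and an orthogonal $U$ satisfying $Uv=u$. After changing signs of rows and columns, $u,v\ge0$.

The squared row lengths $t^2+(s^2-t^2)u_i^2$ have mean $n$ and are at most $n+3t^2$. By Markov's inequality, at least $0.9n$ of them equal $n+O(t^2)$. For these rows $u_i=n^{-1/2}(1+O(t^2/n))$. The same holds for the columns.

Let $P$ be the submatrix of $\rho\mathbf J-X$ on these rows and columns. Its entries lie in $[0,3]$. We have $P=R-tU'$, where $R$ has rank at most two and entries $O(t^2/n)$. The submatrix $U'$ of $U$ has norm at most one and at least $0.8n$ singular values equal to one. Consequently
$$\sigma_1(P)=O(t^2),\qquad\sigma_3(P)\le t,\qquad\Phi:=\|P\|_F^2\ge(0.8n-2)t^2 .$$
In the sum of nonnegative terms $\sum_k\sigma_k(P)^4=\sum P_{ij}P_{i'j}P_{i'j'}P_{ij'}$, keep only those with $i=i'$ or $j=j'$. By the Cauchy–Schwarz inequality,
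$$2\Phi^2/n-9\Phi\le\sum_k\sigma_k(P)^4\le t^2\Phi+O(t^8).$$
Dividing by $\Phi$ gives $1.5t^2\le t^2+9+O(\kappa^2t^2)$. This is false for small $\kappa$ and large $n$. $\square$

Theorems 1 and 2 also give the asymptotically optimal constants for the two decay rates treated in [2, Corollaries 3 and 4].

**Corollary 1.** *Fix $\alpha$. As $r\to\infty$, the supremum of the maximal volume error over real matrices is*

- *$(1+o(1))\sqrt{2\alpha+1}\;r^{1/2-\alpha}$ under the condition $\sigma_k\le k^{-\alpha}$ for all $k$, where $\alpha\ge0$;*
- *$(1+o(1))\sqrt{1-\alpha^{-2}}\,(r+1)\alpha^{-(r+1)}$ under the condition $\sigma_k\le\alpha^{-k}$ for all $k$, where $\alpha>1$.*

*Proof.* The bound $\mathcal B$ increases with each $\sigma_k$. Apply Theorems 1 and 2, using $\sum_{k\le n}k^{2\alpha}\sim n^{2\alpha+1}/(2\alpha+1)$ and $\sum_{k\le n}\alpha^{2k}\sim\alpha^{2n}/(1-\alpha^{-2})$. $\square$

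In particular, the constant $\sqrt3$ in the estimate $\sqrt{3/(r+1)}$ of [2], for $\sigma_k\le1/k$, is the best possible.

## 5. Conclusion and future research

For large rank, Theorem 1 gives the worst-case error of maximal volume cross approximation up to a factor $1+o(1)$, for every spectrum. Given $\sigma_1,\dots,\sigma_{r+1}$, no other rule for choosing $I$ and $J$ has an asymptotically better guarantee. Our examples depend on $r$ and concern the formula $A_{:,J}A_{I,J}^{-1}A_{I,:}$. They do not limit methods that use extra rows and columns or a different core, such as those of [10].

Two questions remain open. The first is the rate in Theorem 2: our proof gives no explicit $r_0$, while Theorem 5(b) shows that $\varepsilon$ cannot be smaller than $c/\sqrt r$. The second is the worst-case error of dominant submatrices when $\mathcal B/\nu>\sqrt{r+1}\,\sigma_2$.

## References

1. B. Alexeev, J. Jasper, D. G. Mixon, Asymptotically optimal approximate Hadamard matrices, arXiv:2511.14653.
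2. K. Allen, M.-J. Lai, Z. Shen, Maximal volume matrix cross approximation for image compression and least squares solution, arXiv:2309.17403.
3. J. Beck, J. Spencer, Integral approximation sequences, *Math. Programming* 30 (1984).
4. F. de Hoog, M. Hegland, A note on error bounds for pseudo skeleton approximations of matrices, *Linear Algebra Appl.* 669 (2023); arXiv:2107.01819.
5. S. A. Goreinov, E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.* 280 (2001), 47–51.
6. Y. J. Ionin, A technique for constructing symmetric designs, *Des. Codes Cryptogr.* 14 (1998).
7. P. Jaming, M. Matolcsi, On the existence of flat orthogonal matrices, *Acta Math. Hungar.* 147 (2015), 179–188.
8. R. Lidl, H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.
9. R. L. McFarland, A family of difference sets in non-cyclic groups, *J. Combin. Theory Ser. A* 15 (1973).
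10. A. I. Osinsky, N. L. Zamarashkin, Pseudo-skeleton approximations with better accuracy estimates, *Linear Algebra Appl.* 537 (2018), 221–249.
11. R. E. A. C. Paley, On orthogonal matrices, *J. Math. Phys.* 12 (1933), 311–320.
12. M. Ullrich, Skeleton approximation in the Chebyshev norm and Hilbert numbers, arXiv:2612.08098.
13. R. M. Wilson, Cyclotomy and difference families in elementary abelian groups, *J. Number Theory* 4 (1972).
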